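\documentclass[12pt]{article}

\usepackage{natbib}
\usepackage{amsfonts}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Cat}{\mathcal{C}}
\newcommand{\Reals}{\mathbb{R}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}

\title{A Characterization of the $L_p$ Spectral Radii of Reversible Markov
Chains, with a Lower Bound on the Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On a general state space, the rate at which a reversible Markov chain
converges in $L_p$ can depend on $p$. We determine exactly which functions of
$p$ occur. For $1<p<\infty$ they are the suprema of catenaries $c\cosh(at)$ in
the variable $t=|1-2/p|$, bounded by one. This is a stronger restriction than
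the log-convexity given by Riesz--Thorin interpolation. For uniformly ergodic
reversible chains it yields a lower bound on the $\epsilon$-mixing time in
terms of the $L_2$ and $L_p$ spectral radii, which is asymptotically best
possible as $\epsilon\to0$. For reversible chains with a spectral gap and
$1<p<\infty$, we also find the largest $L_p$ spectrum compatible with given
spectral radii.

\vspace{0.8cm}
\noindent \textbf{Keywords:} Markov chains, mixing time, spectral radius,
reversibility, interpolation, general state space.
\end{abstract}

\vspace{1cm}

Let $T$ be a Markov transition kernel on a countably generated state space
$\X$, reversible with respect to a probability measure $\pi$. With
$\|\mu\|_{TV}=\sup_A|\mu(A)|$, its distance to stationarity and its mixing
time are
$$\Delta_n\equiv\sup_{x\in\X}\|T^n(x,\cdot)-\pi\|_{TV},\qquad
\tau_\epsilon\equiv\min\{n\ge1:\Delta_n\le\epsilon\}$$
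for $\epsilon\in(0,\frac12)$, and $T$ is uniformly ergodic if $\Delta_n\to0$.
Write $\Pi f=\pi(f)$ and $S=T-\Pi$, so that $S^n=T^n-\Pi$ for $n\ge1$. For
$1\le p\le\infty$, let $\sigma_p$ be the spectrum of $S$ on complex
$L_p(\pi)$, and let $\rho_p=\lim_n\|S^n\|_p^{1/n}$ be its spectral radius. By
reversibility, conjugate exponents have the same spectrum. All of the radii
are therefore recorded by the \emph{profile}
$$R(t)\equiv\rho_p,\qquad t=|1-2/p|\in[0,1].$$

\citet{woodard} proves that $\tau_\epsilon\ge\ln(2\epsilon)/\ln\rho_2$ for
uniformly ergodic $T$, extending a finite-state result of \citet{aldous}.
Since
\begin{align}\label{Eqn:Inf}
\rho_\infty^n\le\|S^n\|_\infty\le2\Delta_n,
\end{align}
this theorem can be read as the comparison $\rho_2\le\rho_\infty$ between the
two ends of the profile. For finite $\X$ there is nothing to compare, because
the profile is constant. We ask what it can be in general.

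The standard information comes from the Riesz--Thorin theorem; see
\citet{rudolf} for its use with Markov chains. Applied to $S^n$, it shows that
$t\mapsto R(|t|)$ is log-convex on $[-1,1]$. So $R$ is nondecreasing on
$[0,1]$ and continuous on $[0,1)$, and
\begin{align}\label{Eqn:RT}
\rho_p\le\rho_2^{1-t}\rho_\infty^t .
\end{align}
If $\rho_2=0$ then $S=0$ and $R\equiv0$, while if $\rho_2=1$ then $R\equiv1$.
Theorem~\ref{Thm:Profile} settles the remaining cases. For any function
$R:[0,1]\to(0,1]$, the catenaries lying below $R$ are indexed by
$$\Cat(R)\equiv\{(c,a)\in[0,\infty)^2:\ c\cosh(as)\le R(s)\ \ \forall s\in[0,1]\}.$$

\begin{theorem}\label{Thm:Profile}
A function $R:[0,1]\to(0,1]$ with $R(0)<1$ is the profile of a reversible
Markov chain if and only if
\begin{align}\label{Eqn:Cat}
R(t)=\sup_{(c,a)\in\Cat(R)}c\cosh(at)\qquad\forall t\in[0,1).
\end{align}
In that case the chain can be chosen to have a countable state space and to
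satisfy $\Delta_n^{1/n}\to R(1)$. It is then uniformly ergodic whenever
$R(1)<1$.
\end{theorem}

\noindent Condition (\ref{Eqn:Cat}) allows an upward jump at $t=1$. It
sharpens both (\ref{Eqn:RT}) and Woodard's bound.

\begin{corollary}\label{Cor:Mix}
Let $T$ be reversible with $0<\rho_2<1$, and let $2<p<\infty$. Then
\begin{align}\label{Eqn:Interp}
\rho_\infty\ \ge\ r_p\equiv
\rho_2\cosh\left(\frac{p}{p-2}\arcosh\frac{\rho_p}{\rho_2}\right).
\end{align}
If $T$ is also uniformly ergodic, then for all $\epsilon\in(0,\frac12)$,
\begin{align}\label{Eqn:Mix}
\tau_\epsilon\ge\frac{\ln(2\epsilon)}{\ln r_p}.
\end{align}
For any prescribed values $0<\rho_2\le\rho_\infty<1$ there is a uniformly
ergodic reversible chain such that, for every $p\in(2,\infty)$, equality holds
in (\ref{Eqn:Interp}) and the ratio of the two sides of (\ref{Eqn:Mix}) tends
to one as $\epsilon\to0$.
\end{corollary}

\noindent For $p=4$, (\ref{Eqn:Interp}) reads
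$\rho_4^2\le\rho_2(\rho_2+\rho_\infty)/2$, whereas (\ref{Eqn:RT}) reads
$\rho_4^2\le\rho_2\rho_\infty$. Suppose for instance that $\rho_2=0.5$ and
$\rho_4=0.6$. The lower bound on $\tau_\epsilon/\ln\frac1{2\epsilon}$ is about
$1.44$ by Woodard's theorem, $3.04$ by (\ref{Eqn:Inf})--(\ref{Eqn:RT}), and
$16.16$ by (\ref{Eqn:Mix}).

The same catenaries, evaluated at complex arguments, control the whole
spectrum. Define the union of ellipses
$$\Sigma_t(R)\equiv\{c\cosh(at+i\eta):\ (c,a)\in\Cat(R),\ \eta\in\Reals\}.$$

\begin{theorem}\label{Thm:Spec}
Let $T$ be reversible with $0<\rho_2<1$ and profile $R$. For $1<p<\infty$ and
$t=|1-2/p|$, the set $\Sigma_t(R)$ is compact and convex, and
$\sigma_p\subset\Sigma_t(R)$. The chain in Theorem~\ref{Thm:Profile} can be
chosen so that $\sigma_p=\Sigma_t(R)$ for all $1<p<\infty$ simultaneously.
\end{theorem}

\noindent In continuous time the catenaries turn into parabolas.

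\begin{corollary}\label{Cor:Cts}
Let $(T_u)_{u>0}$ be a semigroup of Markov kernels reversible with respect to
$\pi$. Put $\gamma_p\equiv-\lim_{u\to\infty}u^{-1}\ln\|T_u-\Pi\|_p$, and
assume $0<\gamma_2<\infty$. Then $\gamma_p$ is a concave function of
$(1-2/p)^2$. In particular, for $1<p<\infty$,
$$\gamma_p\ge\frac{4(p-1)}{p^2}\,\gamma_2+\Big(1-\frac2p\Big)^2\gamma_\infty,$$
and the coefficient of $\gamma_2$ cannot be increased.
\end{corollary}

Decay in $L_p$ under an $L_2$ spectral gap is studied by \citet{cgr},
\citet{hmo} and \citet{cpr}. For example, Remark 3.2 of \citet{hmo} gives the
rate $\frac23\gamma_2$ in $L_4$, to be compared with
$\frac34\gamma_2+\frac14\gamma_\infty$ above. Their estimate holds at all
times with prefactor one, while ours concerns only the exponential rate. The
constant $4(p-1)/p^2$ is the familiar one from the Stroock--Varopoulos
inequality, which they use. What Corollary~\ref{Cor:Cts} adds is the concavity
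and the term in $\gamma_\infty$.

The ellipses in Theorem~\ref{Thm:Spec} are classical for regular trees
\citep{ftp}. Sectors containing the $L_p$ spectra of symmetric Markov
generators are given by \citet{lp}; see also \citet{hkv}. The closest relative
of (\ref{Eqn:Interp}) known to us is an inequality of \citet{gmm} between the
entropy and the spectral radius of a random walk on a group. At the end of the
paper we recover it as a limiting case. We have not found the
characterizations in Theorems~\ref{Thm:Profile} and~\ref{Thm:Spec} in the
literature.

The arguments rest on two lemmas, whose proofs come last. The first converts a
scalar inequality into an inequality between spectral quantities. Reduction to
a scalar inequality by symmetrization is known for form inequalities
\citep{haase}. To bring in the radii at two other exponents, we combine it with
the Schur test and with weights built by the iteration of \citet{rdf}.

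\begin{lemma}\label{Lem:Transfer}
Let $T$ be reversible with profile $R$, let $t,s_1,s_2\in(0,1)$, and put
$p=2/(1-t)$. Suppose that $\varphi\in\Reals$ and
$\alpha_1,\alpha_2,\theta_1,\theta_2\ge0$, with $\theta_1+\theta_2=1$, satisfy
\begin{align}\label{Eqn:Hyp}
\re\left[e^{-i\varphi}\cosh(t\theta_1\xi_1+t\theta_2\xi_2+i\eta)\right]
\le\sum_{j=1}^2\alpha_j\cosh(s_j\xi_j)
\end{align}
for all $\xi_1,\xi_2,\eta\in\Reals$. Then every boundary point $z$ of
$\sigma_p$ with $z\notin\sigma_2$ satisfies
$\re(e^{-i\varphi}z)\le\alpha_1R(s_1)+\alpha_2R(s_2)$.
\end{lemma}

\begin{lemma}\label{Lem:Scalar}
For $0<b_1<b<b_2$ there are $\theta_1,\theta_2,\beta_1,\beta_2>0$ with
$\theta_1+\theta_2=\beta_1+\beta_2=1$ such that
$$\frac{\cosh(b\theta_1\xi_1+b\theta_2\xi_2)}{\cosh b}\le
\sum_{j=1}^2\beta_j\frac{\cosh(b_j\xi_j)}{\cosh b_j}
\qquad\forall\xi_1,\xi_2\in\Reals.$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{Thm:Profile}]
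\emph{Necessity.} Let $R$ be the profile of $T$, fix $t\in[0,1)$, and define
$$C_a(s)\equiv R(t)\frac{\cosh(as)}{\cosh(at)}.$$
We will find $a\ge0$ with $C_a\le R$ on $[0,1]$, which proves (\ref{Eqn:Cat}).
If $R(t)=R(0)$ then $a=0$ works, so assume $R(t)>R(0)$.

Let $p=2/(1-t)$, and choose $z=R(t)e^{i\varphi}\in\sigma_p$. This is a
boundary point of $\sigma_p$, and it is not in $\sigma_2$. Take $a>0$ and
$0<s_1<t<s_2<1$. Apply Lemma~\ref{Lem:Scalar} with $b=at$, $b_j=as_j$, and
$\xi_j/a$ in place of $\xi_j$. Since $|\cosh(\xi+i\eta)|\le\cosh\xi$, we obtain
(\ref{Eqn:Hyp}) with $\alpha_j=\beta_j\cosh(at)/\cosh(as_j)$.
Lemma~\ref{Lem:Transfer} then gives
\begin{align}\label{Eqn:Three}
\frac{R(t)}{\cosh(at)}\le
\beta_1\frac{R(s_1)}{\cosh(as_1)}+\beta_2\frac{R(s_2)}{\cosh(as_2)}.
\end{align}

Let $A_-$ be the set of $a\ge0$ such that $C_a(s)>R(s)$ for some $s\in(0,t)$,
and define $A_+$ likewise with $s\in(t,1)$. Both sets are open in
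$[0,\infty)$. Since $R$ is nondecreasing and continuous at $0$, we have
$0\in A_-\setminus A_+$. All large $a$ belong to $A_+$. By (\ref{Eqn:Three}),
no $a>0$ belongs to both sets. As $[0,\infty)$ is connected, some $a$ belongs
to neither. For this $a$ we have $C_a\le R$ on $(0,1)$. The inequality extends
to $s=0$ by continuity, and to $s=1$ because $R$ is nondecreasing.

\emph{Sufficiency.} Let $R$ satisfy (\ref{Eqn:Cat}); in particular $R$ is
nondecreasing. Choose pairs $(c_j,a_j)$, $j\ge1$, as follows. For odd $j$ they
lie in $\Cat(R)$, and every point of $\Cat(R)$ is a subsequential limit of
them. For even $j$ we take $a_j\to\infty$ and $c_j=R(1)/\cosh a_j$, with every
$a_j$ large enough that $c_j\le R(0)$. Then $c_j\le R(0)$ and
$c_j\cosh a_j\le R(1)\le1$ for all $j$, and
\begin{align}\label{Eqn:Limsup}
\limsup_{j\to\infty}\,c_j\cosh(a_jt)=R(t)\qquad\forall t\in[0,1].
\end{align}

Let $\X$ be the disjoint union of the paths $\X_j=\{(j,l):1\le l\le j\}$. On
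$\X_j$ take $\pi(j,l)$ proportional to $e^{-2a_jl}$, with $\pi(\X_j)=2^{-j}$.
Define
$$K\big((j,l),(j,l\pm1)\big)=\tfrac12c_je^{\mp a_j}$$
whenever both states exist, and let $K$ vanish otherwise. This kernel is in
detailed balance with $\pi$. The function $\kappa(x)\equiv1-K(x,\X)$ takes
values in $[0,1]$, and $\kappa(1,1)=1$. Hence
$$T(x,y)\equiv K(x,y)+\frac{\kappa(x)\kappa(y)\pi(y)}{\pi(\kappa)}$$
is a Markov kernel, reversible with respect to $\pi$.

Let $2\le p\le\infty$ and $t=1-2/p$. Under the isometry
$f\mapsto\psi=\pi^{1/p}f$ from $L_p(\pi)$ onto $\ell_p(\X)$, the restriction of
$K$ to $\X_j$ becomes the operator
\begin{align}\label{Eqn:Block}
\psi\mapsto\tfrac12c_j\left[e^{-a_jt}\psi(l+1)+e^{a_jt}\psi(l-1)\right],
\end{align}
where $\psi(0)=\psi(j+1)=0$. Its norm is at most $c_j\cosh(a_jt)$.

We first show that $\rho_p\le R(t)$. By (\ref{Eqn:Block}), $\|K\|_2\le R(0)$.
For real $f\in L_2(\pi)$ we have
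$\langle f,Tf\rangle=\langle f,Kf\rangle+\pi(\kappa f)^2/\pi(\kappa)
\ge-R(0)\|f\|_2^2$. If moreover $\pi(f)=0$, then with
$d=\pi(\kappa f)/\pi(\kappa)$,
\begin{align*}
\langle f,Tf\rangle+d^2&=\langle f-d,T(f-d)\rangle\\
&=\langle f-d,K(f-d)\rangle\le R(0)(\|f\|_2^2+d^2).
\end{align*}
So $\rho_2\le R(0)$. Now let $p>2$ and $|z|>R(t)$. By (\ref{Eqn:Limsup}) and
(\ref{Eqn:Block}), $S$ is the sum of a finite-rank operator and an operator
whose $L_p$ norm is less than $|z|$. If $z$ were in $\sigma_p$, the Fredholm
alternative would make it an eigenvalue. The eigenfunction would lie in
$L_2(\pi)$, contradicting $|z|>\rho_2$.

Next let $2\le p<\infty$, $(c,a)\in\Cat(R)$ and $\eta\in\Reals$. Pass to a
subsequence along which $(c_j,a_j)\to(c,a)$. Let $f_j$ be the unit vector
supported on $\X_j$ that corresponds to $\psi(l)=j^{-1/p}e^{-i\eta l}$. The
operator (\ref{Eqn:Block}) multiplies $\psi$ by $c_j\cosh(a_jt+i\eta)$, up to
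an error $O(j^{-1/p})$ at the two ends of the path. Also
$\|f_j\|_1\le\pi(\X_j)^{1-1/p}\to0$, so $\|(S-K)f_j\|_p\to0$. Thus
$c\cosh(at+i\eta)$ is an approximate eigenvalue of $S$, and
\begin{align}\label{Eqn:Fill}
\Sigma_t(R)\subset\sigma_p .
\end{align}
With (\ref{Eqn:Cat}), this gives $\rho_p\ge R(t)$.

Finally fix $n$, and let $x=(j,j/2)$ with $j$ even and large. Then
$T^n(x,\X_j)\ge K^n(x,\X_j)=R(1)^n$, while $\pi(\X_j)\to0$. So
$\Delta_n\ge R(1)^n$. Every state has positive mass, so
$2\Delta_n=\|S^n\|_\infty$. We conclude that
$\lim_n\Delta_n^{1/n}=\rho_\infty=R(1)$.
\end{proof}

For $a,b\ge0$ the ratio $\cosh(as)/\cosh(bs)$ is monotone in $s\ge0$, since its
logarithmic derivative $a\tanh(as)-b\tanh(bs)$ does not change sign. So
(\ref{Eqn:Cat}) implies
\begin{align}\label{Eqn:QC}
\frac{R(t)}{\cosh(bt)}\le\max_{j=1,2}\frac{R(s_j)}{\cosh(bs_j)}
\qquad\text{for } 0\le s_1<t<s_2\le1,\ b\ge0.
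\end{align}
This is a generalized convexity of the kind introduced by \citet{beck}, with
catenaries in place of chords.

\begin{proof}[Proof of Corollary~\ref{Cor:Mix}]
Apply (\ref{Eqn:QC}) with $s_1=0$, $s_2=1$, $t=1-2/p$ and
$b=\arcosh(\rho_\infty/\rho_2)$. This gives $\rho_p\le\rho_2\cosh(bt)$, which
is (\ref{Eqn:Interp}). By (\ref{Eqn:Inf}) we then have
$r_p^{\tau_\epsilon}\le2\epsilon$, which is (\ref{Eqn:Mix}). For the last
assertion, apply Theorem~\ref{Thm:Profile} to $R(s)=\rho_2\cosh(bs)$. The
resulting chain has $r_p=\rho_\infty$ and
$\Delta_n^{1/n}\to\rho_\infty\in(0,1)$, so
$\tau_\epsilon\sim\ln\epsilon/\ln\rho_\infty$ as $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Spec}]
We may assume $p\ge2$. In view of (\ref{Eqn:Fill}), only the first assertion
needs proof. For $t=0$ it holds because $\Sigma_0(R)=[-\rho_2,\rho_2]$ and $S$
is self-adjoint. Let $0<t<1$ and write $\Sigma=\Sigma_t(R)$. Replacing $R(1)$
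by $\lim_{s\uparrow1}R(s)$ affects neither $\Cat(R)$ nor (\ref{Eqn:Cat}), so we
may treat $R$ as continuous on $[0,1]$.

The set $\Sigma$ contains $[-\rho_2,\rho_2]$ and is star-shaped about $0$. It
is compact because $\Cat(R)$ is closed and, on $\Cat(R)$, we have
$|c\cosh(at+i\eta)|\le\cosh(at)/\cosh a$, which tends to $0$ as $a\to\infty$.
Fix $\varphi$ with $\sin\varphi\ne0$, and define
\begin{align*}
H(a)&\equiv\max_\eta\,\re\left[e^{-i\varphi}\cosh(at+i\eta)\right]
=\sqrt{\cosh^2(at)-\sin^2\varphi},\\
\Phi(s,a)&\equiv\frac{R(s)H(a)}{\cosh(as)}.
\end{align*}
For given $a$, the largest $c$ with $(c,a)\in\Cat(R)$ is
$\min_sR(s)/\cosh(as)$. The support function of $\Sigma$ is therefore
$$h(\varphi)\equiv\max_{z\in\Sigma}\re(e^{-i\varphi}z)
=\sup_{a\ge0}\,\min_{0\le s\le1}\Phi(s,a)>0.$$

By (\ref{Eqn:QC}), $\Phi$ is quasi-convex in $s$. We claim that it is strictly
quasi-concave in $a$, meaning that
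\begin{align}\label{Eqn:Strict}
\Phi(s,a)>\min\{\Phi(s,a_1),\Phi(s,a_2)\}\qquad\text{for }0\le a_1<a<a_2.
\end{align}
For $s\le t$ this holds because $H(a)/\cosh(at)$ is strictly increasing in $a$
and $\cosh(at)/\cosh(as)$ is nondecreasing. For $s>t$, use the variable
$y=\cosh(2at)$. Then $H^2$ is affine in $y$, while $\cosh^2(as)$ has the
strictly increasing derivative $s\sinh(2as)/(2t\sinh(2at))$. So
$H^2-\ell\cosh^2(as)$ is strictly concave in $y$ for every $\ell>0$. Together
with $H(a)>0$ for $a>0$, this gives (\ref{Eqn:Strict}).

By the minimax theorem of \citet{sion}, if a continuous function on the product
of a compact interval and an interval is quasi-convex in the first variable and
quasi-concave in the second, then the minimum over the first commutes with the
supremum over the second. Hence
$$h(\varphi)=\min_{0\le s\le1}\alpha(s)R(s),\qquad
\alpha(s)\equiv\sup_{a\ge0}\frac{H(a)}{\cosh(as)}.$$
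Here $\alpha(0)=\infty$. Also $\alpha$ is continuous at $s=1$, since
$H(a)/\cosh(as)\to0$ as $a\to\infty$, uniformly for $s$ near $1$. Thus
$h(\varphi)=\inf_{0<s<1}\alpha(s)R(s)$.

Let $z$ maximize $\re(e^{-i\varphi}z)$ over $\sigma_p$, so that $z$ is a
boundary point. If $z\in\sigma_2$ then $z\in\Sigma$. Otherwise, for each
$s\in(0,1)$ with $\alpha(s)<\infty$, apply Lemma~\ref{Lem:Transfer} with
$s_1=s_2=s$, $\theta_1=1$, $\alpha_1=\alpha(s)$ and $\alpha_2=0$. In both cases
$\re(e^{-i\varphi}z)\le h(\varphi)$. Support functions are continuous, so the
comparison extends to $\sin\varphi=0$. It follows that $\sigma_p$ lies in the
convex hull of $\Sigma$.

To see that $\Sigma$ is convex, we check that each functional
$\re(e^{-i\varphi}z)$ has only one maximizer in $\Sigma$. For $\sin\varphi=0$
this holds because $\Sigma$ lies in the disc $|z|\le R(t)$ and contains
$\pm R(t)$. For $\sin\varphi\ne0$, property (\ref{Eqn:Strict}) passes to
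$\min_s\Phi(s,a)$, so the maximizing $a$ is unique, and hence so is $c$. If
$a>0$, this pair describes a nondegenerate ellipse. If $a=0$, it describes a
real segment, and $\cos\varphi\ne0$ since $h(\varphi)>0$. Either way the
maximizer is unique. Consequently every boundary point of the convex hull
belongs to $\Sigma$. Being star-shaped, $\Sigma$ equals its convex hull.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Cts}]
The limits $\gamma_p$ exist because $\|T_u-\Pi\|_p$ is bounded and
submultiplicative in $u$. Writing $\gamma(t)=\gamma_p$ for $t=|1-2/p|$, the
profile of $T_u$ is $e^{-u\gamma(t)}$. Given $0\le s_1<t<s_2\le1$, choose
$b\ge0$ with
$$\ln\cosh(bs_2)-\ln\cosh(bs_1)=u\,[\gamma(s_1)-\gamma(s_2)].$$
Then (\ref{Eqn:QC}) gives
$u[\gamma(s_1)-\gamma(t)]\le\ln\cosh(bt)-\ln\cosh(bs_1)$. As $u\to0$ we have
$b\to0$ and $\ln\cosh(bs)=b^2s^2/2+O(b^4)$. Therefore
$$\gamma(s_1)-\gamma(t)\le\frac{t^2-s_1^2}{s_2^2-s_1^2}\,[\gamma(s_1)-\gamma(s_2)],$$
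which is concavity in $t^2$. The stated bound is the case $s_1=0$, $s_2=1$.

For optimality, let $T$ be the chain constructed for $R(t)=\cosh(at)/\cosh a$
with $a>0$, and let $T_u=e^{u(T-I)}$. By (\ref{Eqn:Fill}), $R(t)\in\sigma_p$
for $1<p<\infty$. The spectral mapping theorem on the mean-zero functions gives
$\gamma_p=1-R(t)$. So
$\gamma_p/\gamma_2=(\cosh a-\cosh(at))/(\cosh a-1)$, which tends to
$1-t^2=4(p-1)/p^2$ as $a\to0$.
\end{proof}

It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{Lem:Transfer}]
Relations between functions are understood $\pi$-almost everywhere. Call a
sequence of nonnegative functions \emph{concentrating} if it is bounded in
$L_1(\pi)$ and tends to zero in $\pi$-probability. We use the following fact,
which is verified at the end of the proof. If $1<q<\infty$, $\lambda>\rho_q$,
and $(F_k)$ is concentrating, then there is a concentrating sequence of
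strictly positive functions $U_k\ge F_k$ such that
\begin{align}\label{Eqn:Drift}
\int_{B_k}U_k\,d\pi\to0,\qquad
B_k\equiv\big\{T(U_k^{1/q})>\lambda U_k^{1/q}\big\}.
\end{align}

Boundary points of the spectrum are approximate eigenvalues, so there are $f_k$
with $\|f_k\|_p=1$ and $\|(S-z)f_k\|_p\to0$. Since $p>2$ and $z\notin\sigma_2$,
this forces $\|f_k\|_2\to0$. Hence $F_k\equiv|f_k|^p$ is concentrating, and
$\|Tf_k-zf_k\|_p\to0$. From now on we suppress the index $k$, and all limits
are as $k\to\infty$.

For $j=1,2$ fix $\lambda_j>R(s_j)$. Apply (\ref{Eqn:Drift}) to $F$, with
$q=2/(1+s_j)$ and $\lambda=\lambda_j$, to obtain $U_j\ge F$. Then apply it to
$U_j$, with $q=2/(1-s_j)$ and $\lambda=\lambda_j$, to obtain $V_j\ge U_j$.
Define $u_j\equiv U_j^{(1+s_j)/2}$, $w_j\equiv V_j^{(1-s_j)/2}$, and
$$E\equiv\{Tu_j\le\lambda_ju_j\ \text{ and }\ Tw_j\le\lambda_jw_j\ \text{ for }j=1,2\}.$$
Since $F\le U_j\le V_j$, we have $\int_{E^c}F\,d\pi\to0$. So $g\equiv f1_E$
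satisfies $\|g-f\|_p\to0$, and therefore $\|Tg-zg\|_p\to0$. Put
$$W_j\equiv\Big(\frac{u_j}{w_j}\Big)^{1/s_j}
=U_j\Big(\frac{U_j}{V_j}\Big)^{(1-s_j)/(2s_j)},$$
and let $W\equiv W_1^{\theta_1}W_2^{\theta_2}$ and $v\equiv|g|W^{t/2}$.

We have $W\le U_1+U_2$, so $W$ is bounded in $L_1(\pi)$. Since $2/p+t=1$,
H\"older's inequality shows that $v\in L_2(\pi)$ and that
\begin{align}\label{Eqn:Holder}
\left|\int\bar g\,W^t\,Tg\,d\pi-z\|v\|_2^2\right|
\le\|g\|_p\,\|W\|_1^t\,\|Tg-zg\|_p\to0.
\end{align}
Moreover $\|v\|_2$ stays away from zero. Indeed, let
$M=2\sup_k\|V_1+V_2\|_1$. The integral of $F$ over $\{V_1+V_2>MF\}$ is at most
$\frac12$. Off this set $U_j/V_j\ge1/M$, so $W\ge\delta F$ there, for a
constant $\delta>0$ that does not depend on $k$. As $F^{2/p}F^t=F$, we get
\begin{align}\label{Eqn:Lower}
\liminf\|v\|_2^2\ge\delta^t/2.
\end{align}

Write $g=|g|e^{i\omega}$ with $\omega$ real, and define
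$$\xi_j(x,y)\equiv\tfrac12\ln\frac{W_j(x)}{W_j(y)},\qquad
\eta(x,y)\equiv\omega(y)-\omega(x).$$
These functions are antisymmetric in $(x,y)$. By reversibility, the measure
$\nu(dx,dy)\equiv v(x)v(y)\pi(dx)T(x,dy)$ is symmetric. Hence
\begin{align}
\int\bar g\,W^t\,Tg\,d\pi
&=\int e^{t\theta_1\xi_1+t\theta_2\xi_2+i\eta}\,d\nu\notag\\
&=\int\cosh(t\theta_1\xi_1+t\theta_2\xi_2+i\eta)\,d\nu,\label{Eqn:Sym}
\end{align}
where the integrals converge absolutely by H\"older's inequality. The
arithmetic--geometric mean inequality gives
$$2v(x)v(y)e^{s_j\xi_j(x,y)}\le
v(x)^2\frac{w_j(y)}{w_j(x)}+v(y)^2\frac{u_j(x)}{u_j(y)}.$$
Integrate this against $\pi(dx)T(x,dy)$, using symmetry and the fact that $v$
vanishes off $E$:
\begin{align}
\int\cosh(s_j\xi_j)\,d\nu&=\int e^{s_j\xi_j}\,d\nu\notag\\
&\le\frac12\int v^2\Big(\frac{Tw_j}{w_j}+\frac{Tu_j}{u_j}\Big)d\pi
\le\lambda_j\|v\|_2^2.\label{Eqn:Schur}
\end{align}
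Now (\ref{Eqn:Hyp}), (\ref{Eqn:Holder}), (\ref{Eqn:Sym}) and (\ref{Eqn:Schur})
yield
$$\re(e^{-i\varphi}z)\,\|v\|_2^2\le(\alpha_1\lambda_1+\alpha_2\lambda_2)\|v\|_2^2+o(1).$$
By (\ref{Eqn:Lower}) we may divide by $\|v\|_2^2$ and pass to the limit.
Letting $\lambda_j\downarrow R(s_j)$ gives the conclusion.

To verify (\ref{Eqn:Drift}), fix $\mu\in(\rho_q,\lambda)$ and let
$\phi_k=F_k^{1/q}+1/k$. These functions are bounded in $L_q(\pi)$, hence
uniformly integrable, so $\pi(\phi_k)\to0$. Choose positive integers
$n_k\to\infty$ so slowly that $\pi(\phi_k)\sum_{n=0}^{n_k}\mu^{-n}\to0$, and
define
$$\psi_k\equiv\sum_{n=0}^{n_k-1}\mu^{-n}T^n\phi_k,\qquad
e_k\equiv\mu^{1-n_k}T^{n_k}\phi_k.$$
We have $\|T^n\phi_k\|_q\le\|S^n\|_q\|\phi_k\|_q+\pi(\phi_k)$ and
$\sum_n\mu^{-n}\|S^n\|_q<\infty$. So $\psi_k$ is bounded in $L_q(\pi)$ and
$\|e_k\|_q\to0$. Also $\pi(\psi_k)\to0$, by stationarity. Thus
$U_k\equiv\psi_k^q$ is concentrating, strictly positive, and at least $F_k$.
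Finally $T\psi_k\le\mu\psi_k+e_k$, so $(\lambda-\mu)\psi_k\le e_k$ on $B_k$.
This proves (\ref{Eqn:Drift}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Scalar}]
The function $m(b)\equiv b\tanh b$ is strictly increasing for $b>0$. Choose
$\beta_1,\beta_2>0$ with sum one such that
$m(b)=\beta_1m(b_1)+\beta_2m(b_2)$, and let $\theta_j=\beta_jm(b_j)/m(b)$. For
$\zeta\ge0$ define
\begin{align*}
G_\zeta(b)&\equiv\max_{\xi\in\Reals}
\left[\zeta\,m(b)\,\xi-\frac{\cosh(b\xi)}{\cosh b}\right]\\
&=\zeta\tanh b\,\arsinh(\zeta\sinh b)-\frac{\sqrt{1+\zeta^2\sinh^2b}}{\cosh b},
\end{align*}
the maximum being attained where $\sinh(b\xi)=\zeta\sinh b$. We will show that
$G_\zeta(b)$ is a concave function of $m(b)$.

Granting this, let $\xi=\theta_1\xi_1+\theta_2\xi_2$. After changing the signs
of both $\xi_j$ if necessary, we may assume $\xi\ge0$. With
$\zeta=\sinh(b\xi)/\sinh b$,
\begin{align*}
\frac{\cosh(b\xi)}{\cosh b}=\zeta\,m(b)\,\xi-G_\zeta(b)
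&\le\sum_j\beta_j\left[\zeta\,m(b_j)\,\xi_j-G_\zeta(b_j)\right]\\
&\le\sum_j\beta_j\frac{\cosh(b_j\xi_j)}{\cosh b_j},
\end{align*}
which is the required inequality.

For the concavity, put $w=\sinh b$ and
$$N_\zeta(w)\equiv\zeta\arsinh(\zeta w)+w\sqrt{1+\zeta^2w^2}.$$
Differentiation gives $G_\zeta'(b)=N_\zeta(w)/\cosh^2b$ and
$m'(b)=N_1(w)/\cosh^2b$. So we need $N_\zeta/N_1$ to be nonincreasing.
Differentiating again,
$$\frac{N_\zeta'(w)}{N_1'(w)}=\frac12\Big(y+\frac{\zeta^2}{y}\Big),\qquad
y\equiv\sqrt{\frac{1+\zeta^2w^2}{1+w^2}}.$$
As $w$ increases, $y$ moves monotonically from $1$ toward $\zeta$, and
$y+\zeta^2/y$ decreases as $y$ approaches $\zeta$ from either side. Hence
$N_\zeta'/N_1'$ is nonincreasing. Since $N_\zeta(0)=N_1(0)=0$, the ratio
$N_\zeta(w)/N_1(w)$ is the average of $N_\zeta'/N_1'$ over $[0,w]$ with respect
to the positive measure $dN_1$. It is therefore nonincreasing as well.
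\end{proof}

The necessity of (\ref{Eqn:Cat}) also holds when the reversing measure $\pi$ is
only $\sigma$-finite, provided $\rho_p$ is taken to be the spectral radius of
$T$ itself. In the proof of Lemma~\ref{Lem:Transfer} one then has
$\|Tf_k-zf_k\|_p\to0$ from the start, and concentration can be replaced by
boundedness in $L_1(\pi)$. Indeed, for a fixed strictly positive
$\chi\in L_q(\pi)$, the choice
$U_k^{1/q}=\sum_{n\ge0}\lambda^{-n}T^n(F_k^{1/q}+\chi)$ gives (\ref{Eqn:Drift})
with $B_k$ empty. The rest of the argument is unchanged.

In particular, by (\ref{Eqn:QC}), a symmetric random walk on a countable group
with $\rho_2=1/\cosh a$ satisfies $\rho_p\le\cosh(at)/\cosh a$. Suppose its
step distribution $\mu$ has finite entropy, and let
$h=\lim_n\mathrm{Ent}(\mu^{*n})/n$. Jensen's inequality gives
$\|\mu^{*n}\|_{p/(p-1)}\ge e^{-\mathrm{Ent}(\mu^{*n})/p}$, so
$h\ge-p\ln\rho_p$. Letting $p\to\infty$ yields $h\ge2a\tanh a$, which is
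inequality (1.1) of \citet{gmm}.

\end{document}
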